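# One Die Is Not Enough: Randomized UCB with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized exploration is widely believed to protect bandit algorithms against delayed rewards. RandUCB, which multiplies all confidence intervals by one random number, was suggested for this use. We determine how much protection randomization gives when rewards arrive $D$ rounds late and the algorithm runs unchanged on the data it has received.

RandUCB gets none. For every sampling distribution, the delay costs order $KD$ with $K$ arms and order $dD$ in dimension $d$. Independent multipliers reduce the first cost to $O(D)$. For linear bandits, we prove that Thompson sampling (TS) has frequentist regret $\widetilde O(d^{3/2}\sqrt T+d^{1/3}D)$, and that no way of perturbing the parameter estimate improves the exponent $1/3$. With polynomially many arms, its regret is $\widetilde O(d\sqrt T+D)$. Earlier worst-case delay terms for these algorithms were at least linear in $d$. Finally, using TS in a $1/d$ fraction of RandUCB's rounds gives regret $\widetilde O(d\sqrt T+d^{1/3}D+d^{14/3})$.

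## 1 Introduction

In a *stochastic bandit*, a learner repeatedly pulls an arm and collects a random reward. In a *linear bandit*, arms are vectors in $\mathbb R^d$ and the mean reward is an unknown linear function. Rewards are often *delayed*: a purchase comes days after an advertisement, or the model is refitted only at night. The usual response is to leave the algorithm as it is and feed it whatever has arrived.

A deterministic algorithm then repeats one decision until new data comes in, while a randomized one can spread its pulls. Chapelle and Li [2011] observed that TS degrades much less than upper confidence bound (UCB) algorithms under delay. Vaswani et al. [2020] introduced RandUCB to combine the regret bounds of UCB with the benefits of randomization, and they named delayed rewards as a promising application. We ask whether its single random multiplier gives this robustness, and if not, what does.

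### 1.1 Strategies that plan their pulls

Successive elimination pays only an additive $O(D)$ in the multi-armed bandit (MAB) [Lancewicki et al., 2021]. Phased algorithms based on experimental design extend this to kernel and linear bandits [Vakili et al., 2023; see also Schlisselberg et al., 2026], and to random arm sets with few batches [Ruan et al., 2021]. These methods compute an allocation over the arms, so their analyses do not apply to UCB or TS.

### 1.2 Index-based strategies

In the MAB, UCB pays order $KD$ [Joulani et al., 2013], and this is tight [Lancewicki et al., 2021]. The bound of Wu and Wager [2022] for TS also has a delay term for each arm.

For linear bandits without diversity assumptions on the arms, the best delay term we know for LinUCB or linear TS is $\widetilde O(dD)$, proved for batches by Chan et al. [2021]. Analyses of random delays have larger powers of $d$ [Howson et al., 2023; Kuang et al., 2023]. Better bounds for batched TS exist in the Bayesian setting [Nava et al., 2022], but they require the instance to be drawn from the algorithm's prior. We know of no frequentist result that separates the delay costs of TS and UCB.

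## 2 Our Contribution

We show that the cost of delay depends on how the multipliers of different arms are coupled. The table gives the additive cost, up to logarithmic factors.

| Setting | Multipliers | Cost of delay | Theorem |
|---|---|---|---|
| MAB | shared | $\Omega(KD)$ | 1 |
| MAB | independent | $O(D)$ | 2 |
| Linear | shared | $\Theta(dD)$ | 3 |
| Linear | Gaussian field (TS) | $\Theta(d^{1/3}D)$ | 4(a), 5 |
| Linear, polynomially many arms | Gaussian field (TS) | $O(D)$ | 4(b) |

The last two rows are the main results. Their upper bounds allow i.i.d. arm sets, heavy-tailed delays and lost rewards. Theorem 6 combines the exponent $1/3$ with the $\widetilde O(d\sqrt T)$ regret of RandUCB, at the price of a lower-order term.

The upper bounds build on the convex view of linear TS [Abeille and Lazaric, 2017] and on Gaussian smoothing and stability arguments from online learning [Abernethy et al., 2014, 2019]. The $d^{1/3}$ lower bound adapts layered constructions from parallel computation [Karp et al., 1988; Nemirovski, 1994]. The new step is an inequality that converts regret caused by stale data into a multiplicative drop of a potential.

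## 3 The RandUCB Meta-Algorithm under Delay

### 3.1 The feedback model

Rewards lie in $[0,1]$. The reward of round $s$ has a delay $\tau_s\in\{1,2,\dots,\infty\}$, and in round $t$ the learner knows the rewards of the rounds
$$O_t=\{s:s+\tau_s\le t\}.$$
The delays are independent of each other and of the arm sets, the reward noise and the learner's random draws. We assume that $\mathbf P(\tau_s\le D)\ge q$ for all $s$, for some integer $D$ and some $q>0$. This quantile formulation follows Lancewicki et al. [2021]. Constant delays and batches of size $D$ have $q=1$.

Our algorithms know neither $D$ nor $q$. All lower bounds use $\tau_s\equiv D$, and we call rounds $(k-1)D+1,\dots,kD$ *block* $k$. During block $k$, only rewards from earlier blocks are then available. The regret $R(T)$ is the expected sum of the gaps of the pulled arms.

### 3.2 Algorithmic decisions

Let $\widehat\mu_i(t)$ and $\mathcal C_i(t)$ be the estimate and the confidence width of arm $i$, both computed from the received data. The algorithm pulls
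$$i_t\in\arg\max_i\{\widehat\mu_i(t)+Z_{i,t}\,\mathcal C_i(t)\}.$$
In *coupled* RandUCB, the default of Vaswani et al., all arms share one multiplier $Z_t$. In their *uncoupled* variant, the multipliers are independent. Linear TS is a third choice: its multipliers are Gaussian, with correlations determined by the features.

## 4 Multi-Armed Bandit

### 4.1 Instantiating RandUCB

There are $K\ge2$ arms with means $\mu_i$. Arm 1 is optimal, and $\Delta_i=\mu_1-\mu_i$. One reward from each arm is available before round 1. If $s_i(t)$ rewards of arm $i$ have been received, then $\widehat\mu_i(t)$ is their average and $\mathcal C_i(t)=1/\sqrt{s_i(t)}$.

### 4.2 Regret of RandUCB for MAB

**Theorem 1 (Coupled arms).** *There is an instance on which coupled RandUCB has*
$$R(T)\ge\tfrac18\min\{T,(K-1)D\}$$
*for every choice of real multipliers $Z_t$, even a data-dependent one, and for every tie-breaking rule.*

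*Proof.* Arm 1 is Bernoulli with mean $1/2$, and arm $i\ge2$ always pays $1/(2i)$. Suppose the initial reward of arm 1 is zero, which has probability $1/2$.

We claim that only arms $2,\dots,k+1$ are pulled in block $k\le K-1$. By induction, arms $k+1,\dots,K$ and arm 1 each have exactly one received reward throughout block $k$. Their bonuses are therefore equal, and arm $k+1$ has strictly the largest index among them. This proves the claim. Every pull of an arm other than arm 1 costs at least $1/4$. ∎

Thus the lower bound of Lancewicki et al. for UCB survives any randomization of the confidence level. Uncoupling removes it, even with the two-point distribution that Vaswani et al. call adaptive $\varepsilon$-greedy.

**Theorem 2 (Uncoupled arms).** *Suppose $q=1$. Let each $Z_{i,t}$ independently equal $3\sqrt{2\ln T}$ with probability $1/K$, and $0$ otherwise. Then $R(T)=O(\sqrt{KT\ln T}+D)$.*

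The proof is in Appendix A. The rate matches successive elimination. The exploration probability $1/K$ was used without delays by Jin et al. [2023].

## 5 Structured Bandits

Let $d,T\ge2$. The arm sets $\mathcal A_t$ are i.i.d. compact subsets of the unit ball of $\mathbb R^d$, which includes the case of a fixed set. The pulled arm $X_t\in\mathcal A_t$ has a reward $Y_t\in[0,1]$ with conditional mean $\langle X_t,\theta^\star\rangle$, where $\|\theta^\star\|\le1$. We write $x^\star$ for a best arm of the current set and $\Delta(x)=\langle x^\star-x,\theta^\star\rangle\in[0,1]$.

Ties go to the arm of largest Euclidean norm, and then to the lexicographically first. The upper bounds hold for any fixed measurable rule.

### 5.1 Instantiating RandUCB

Define
$$M_t=I+\sum_{s\in O_t}X_sX_s^{\mathsf T},\qquad \widehat\theta_t=M_t^{-1}\sum_{s\in O_t}Y_sX_s,$$
and the constants
$$\Gamma=d\ln(1+T/d),\quad \iota=\ln(4T),\quad \beta=1+\tfrac12\sqrt{\Gamma+2\ln T},\quad \sigma=4\beta\sqrt\iota .$$
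Let $Z_t$ be i.i.d. on $[0,3\beta]$ with $\mathbf P(Z_t=3\beta)\ge\varepsilon$, and let $\eta_t\sim\mathcal N(0,I)$ be i.i.d. In each round, the algorithm RandUCB($p$) tosses an independent coin.

- With probability $1-p$, it maximizes $\langle x,\widehat\theta_t\rangle+Z_t\|x\|_{M_t^{-1}}$.
- With probability $p$, it maximizes $\langle x,\widehat\theta_t+\sigma M_t^{-1/2}\eta_t\rangle$.

The case $p=0$ is RandUCB. The case $p=1$ is linear TS [Agrawal and Goyal, 2013], with a perturbation larger than the usual one by a factor of order $\sqrt{\ln T}$.

### 5.2 Regret with a shared multiplier

**Theorem 3.** *For $p=0$,*
$$R(T)\le14\beta\sqrt{\Gamma T/(\varepsilon q)}+\Gamma D+1.$$
*Conversely, there is an instance with $d$ fixed arms on which every choice of multipliers $Z_t\ge0$ gives $R(T)\ge\frac12\min\{T,(d-1)D\}$.*

*Proof.* The upper bound is a standard determinant argument, given in Appendix B.3.

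For the lower bound, take arms $\rho_je_j$ with $1=\rho_1>\dots>\rho_d=1/2$. Let $\theta^\star=e_d$, with noiseless rewards. By induction, the arms $j\ge k$ have no received data during block $k$, so their indices are $Z_t\rho_j$. Hence no arm $j>k$ is pulled in block $k$, and the optimal arm is missed for $d-1$ blocks. ∎

Uncoupling with a fixed sampling distribution does not help here. List each arm $\lceil\varepsilon^{-1}\ln(2dT)\rceil$ times. With probability at least $1/2$, some copy of every arm draws $3\beta$ in every round, and the same proof applies.

### 5.3 Regret with Gaussian multipliers

Let $N=6\iota\,\Gamma^{1/3}+12\iota^2$, which is $\widetilde O(d^{1/3})$.

**Theorem 4 (Linear TS under delay).** *Let $p=1$.*

*(a) For every distribution of arm sets,*
$$R(T)\le66\,\sigma\sqrt{d\,\Gamma T/q}+ND+2.$$

*(b) If every arm set has at most $K\ge2$ elements and $\kappa=2\ln(KT)$, then*
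$$R(T)=O\big(\kappa^{5/2}\sigma\sqrt{\Gamma T/q}+\kappa^4D\big).$$

The proofs are in Appendices B and C. The exponent $1/3$ arises as follows. Suppose the pending pulls will raise $\ln\det M_t$ by $m$. We show that either the current round obeys the bound it would have without delay, or those pulls shrink a potential by a fraction of about $1/\sqrt m$. The increments $m$ sum to about $d$, and the fractions sum to about $1$. Both constraints can hold for only about $d^{1/3}$ blocks.

### 5.4 A lower bound for all perturbations

A *perturbed index policy* chooses $\vartheta_t\in\mathbb R^d$ and $Z_t\ge0$ as functions of the received data $(s,X_s,Y_s)_{s\in O_t}$ and a random seed. It then pulls the maximizer of $\langle x,\vartheta_t\rangle+Z_t\|x\|_{M_t^{-1}}$. It may know $d$, $D$ and $T$, but it accesses the arm set only through this maximization.

This class contains RandUCB($p$), TS with any prior or perturbation law chosen without reference to the arm set, bootstrapping and ensemble sampling. It excludes the strategies of Section 1.1, and any policy that uses its pending pulls.

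**Theorem 5.** *Let $L=\lfloor(d/(12\ln(2dT)))^{1/3}\rfloor$. For every perturbed index policy, there is an instance with a fixed arm set and noiseless rewards on which*
$$R(T)\ge\tfrac14\min\{T,LD\}.$$

*Proof.* Assume $L\ge1$ and set $n=\lceil5L^2\ln(2dT)\rceil$, so that $(L+1)n\le d$. Draw a uniformly random orthonormal basis of $\mathbb R^d$. Let $E_1,\dots,E_{L+1}$ be the spans of consecutive groups of $n$ basis vectors, with orthogonal projections $P_j$.

Put $\rho_j=2^{-(j-1)/L}$. For $j\le L$, *layer* $j$ of the arm set is the sphere of radius $\rho_j$ in $E_j$. The parameter $\theta^\star$ is the first basis vector of $E_{L+1}$, and layer $L+1$ is the single arm $\theta^\star/2$. Every other arm pays zero and has gap $1/2$.

Consider a modified run in which, during block $k\le L$, the maximization is restricted to layers $1,\dots,k$. For $t$ in block $k$ of this run, $\vartheta_t$ depends only on the seed and on $E_1,\dots,E_{k-1}$. Also, $M_t$ is the identity on the orthogonal complement of these subspaces. So the best index in a layer $j\ge k$ is at most $\rho_j(\|P_j\vartheta_t\|+Z_t)$, with equality for $j=k$.

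Condition on the seed and the first $k-1$ groups. The coordinates of $\vartheta_t$ along the remaining basis vectors are then spherically symmetric. Let $a=(\ln2)/L$, and let $\chi,\chi'$ be independent chi-squared variables with $n$ degrees of freedom. For $j>k$,
$$\mathbf P\big(\rho_j\|P_j\vartheta_t\|>\rho_k\|P_k\vartheta_t\|\big)\le\mathbf P(\chi>e^{2a}\chi')\le(\cosh a)^{-n}\le e^{-n/(5L^2)}\le\frac1{2dT}.$$
The second inequality is Chernoff's bound with parameter $(1-e^{-2a})/4$. The third uses $\ln\cosh a\ge a^2/2-a^4/12$.

With probability at least $1/2$, none of these at most $TL$ events occurs. The restriction then never changes the maximizer, so the true run equals the modified run and misses the optimal arm for $L$ blocks. The bound thus holds on average over the basis, and hence for some basis. ∎

### 5.5 Combining the two guarantees

**Theorem 6.** *For $p=1/d$,*
$$R(T)\le\Big(\frac{14\beta}{\sqrt\varepsilon}+66\sigma\Big)\sqrt{\frac{\Gamma T}q}+ND+\min\Big\{\Gamma D,\ 108\,\sigma\Gamma d\sqrt{D/q}\Big\}+2.$$

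The proof is in Appendix B.3. For constant $\varepsilon$ and $q$, the minimum is $\widetilde O(d^{5/2}\sqrt D)$. Since $d^{5/2}\sqrt D\le d^{1/3}D+d^{14/3}$, the regret is $\widetilde O(d\sqrt T+d^{1/3}D+d^{14/3})$. The first term is the undelayed rate of RandUCB, and Theorem 5 shows that the second is optimal among perturbed index policies.

## 6 Conclusion

In the worst case, a shared multiplier leaves UCB as sensitive to delay as it was. Gaussian perturbations lower the cost from $dD$ to $d^{1/3}D$, which is the best any perturbed index policy can do. With polynomially many arms they lower it to $D$, up to logarithms. We have not optimized the logarithmic factors, and we do not know whether the term $d^{14/3}$ can be removed.

## A Regret Bound for Uncoupled Arms

We prove Theorem 2. Assume $T\ge3$ and $K\ln T\le T$, since the claim is otherwise trivial. Put $w_i(t)=\sqrt{2\ln T/s_i(t)}$. Call arm $i$ *boosted* if $Z_{i,t}\ne0$, in which case its bonus is $3w_i(t)$. With probability at least $1-4/T$, the following hold for every arm $i$.

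1. In all rounds, $|\widehat\mu_i(t)-\mu_i|\le w_i(t)$.
2. In any $\ell\ge100K\ln T$ consecutive rounds, $i$ is the only boosted arm at least $\ell/(6K)$ times.
3. In any $D$ consecutive rounds, $i$ is boosted at most $2D/K+3\ln T$ times.

For item 1, condition on the delays. The rewards of arm $i$ available in round $t$, listed in order of play, form an initial segment of an i.i.d. sequence. Hoeffding's inequality and a union bound over $i$, $t$ and the segment length apply. Items 2 and 3 are Chernoff bounds, since an arm is the only boosted one with probability at least $1/(3K)$. We work on this event.

The potential $\Psi_t=\min\{2,\max_i(2w_i(t)-\Delta_i)\}$ is positive and nonincreasing. Suppose $\Psi_t<2$, so that $2w_1\le\Psi_t$.

- If an unboosted arm $i$ is pulled, then $\Delta_i\le w_i+w_1$. Hence $\Delta_i\le(2w_i-\Delta_i)+2w_1\le2\Psi_t$.
- If a boosted arm $i$ is pulled, then $\Delta_i\le4w_i+w_1\le\max\{8w_i,\Psi_t\}$.

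So in every round, either the gap is at most $2\Psi_t$, or the pulled arm is boosted and has $\Delta_i\le8w_i(t)$. Put $\psi_0=\sqrt{K\ln T/T}$.

**Rounds of the first kind.** Fix $\psi\in\{2,1,\frac12,\dots\}$ and consider the interval of rounds with $\psi/2<\Psi_t\le\psi$. In its last round, some arm $i$ has $2w_i-\Delta_i>\psi/2$. By monotonicity this holds throughout the interval, so the boosted index of $i$ exceeds $\mu_1+\psi/2$. Every empirical mean is at most $\mu_1+\Psi_t/2$. Thus $i$ is pulled whenever it is the only boosted arm.

Let $\ell=\lceil400K\ln T/\psi^2\rceil$. If the interval were longer than $\ell+D$, item 2 would give $s_i\ge32\ln T/\psi^2$ in its last round. Then $2w_i\le\psi/2$, a contradiction. Summing over $\psi>\psi_0$ gives
$$\sum_t\Psi_t=O(T\psi_0+K\ln T/\psi_0+D).$$

**Rounds of the second kind.** These require $s_i(t)\le n_i:=128\ln T/\Delta_i^2$, so they stop within $D$ rounds of the $\lceil n_i\rceil$-th one. By item 3, arm $i$ has at most $\lceil n_i\rceil+2D/K+3\ln T$ of them. Arms with $\Delta_i>\psi_0$ therefore contribute $O(K\ln T/\psi_0+D)$, and the other arms contribute at most $T\psi_0$. ∎

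## B Regret Bounds for General Arm Sets

### B.1 Preliminaries

Let $\mathbf E_t$ denote expectation given everything generated before round $t$, including delays and rewards not yet received. Define
$$\overline M_t=M_t+\sum_{s<t,\ s\notin O_t,\ \tau_s\le D}X_sX_s^{\mathsf T},\qquad m_t=\ln\det\overline M_t-\ln\det M_t .$$
Let $X_t^{\rm TS}$ be the maximizer of the Gaussian index, and let $X_t^{\rm U}$ be the maximizer of the RandUCB index with multiplier $3\beta$. Both are defined in every round. Put
$$r_t=\mathbf E_t\Delta(X_t^{\rm TS}),\qquad \omega=\sigma/\sqrt T,\qquad V_t^2=8\sigma^2\,\mathbf E_t\|X_t^{\rm TS}\|^2_{\overline M_t^{-1}}+\omega^2 .$$

We use two results of Abbasi-Yadkori et al. [2011] for at most $T$ predictable vectors $x_s$ of norm at most one, with Gram matrices $G_s=I+\sum_{j<s}x_jx_j^{\mathsf T}$.

- By their Theorem 2, under $\frac12$-sub-Gaussian noise the ridge estimate is within $\beta$ of $\theta^\star$ in the Gram norm, with probability at least $1-1/T$.
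- By their Lemmas 10 and 11, $\ln\det G_s\le\Gamma$ and $\sum_s\|x_s\|^2_{G_s^{-1}}\le2\Gamma$.

**Accuracy.** Call round $t$ *accurate* if $\|\widehat\theta_t-\theta^\star\|_{M_t}\le\beta$. Condition on all delays and apply the first result to $X_s\mathbf I\{s\in O_t\}$. Each round is accurate with probability at least $1-1/T$, so inaccurate rounds add at most $1$ to $R(T)$.

**Chains.** Split the rounds into $D$ *chains* according to $t$ modulo $D$. We have
$$M_t\preceq\overline M_t\preceq M_{t+D},\qquad\text{and hence}\qquad\sum_{t\in\text{chain}}m_t\le\Gamma. \tag{1}$$

**Widths.** The second result gives $\sum_t\mathbf I\{\tau_t\le D\}\|X_t\|^2_{\overline M_t^{-1}}\le2\Gamma$. The coin, $Z_t$ and $\tau_t$ are independent of the past, of $\mathcal A_t$ and of $\eta_t$. Using $\Gamma\ge1$, we obtain, for $p>0$ and $p<1$ respectively,
$$\mathbf E\sum_tV_t^2\le\frac{17\sigma^2\Gamma}{pq},\qquad \mathbf E\sum_t\|X_t^{\rm U}\|^2_{\overline M_t^{-1}}\le\frac{2\Gamma}{(1-p)\varepsilon q}. \tag{2}$$

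### B.2 The potential argument

For a fresh arm set $\mathcal A$ and an independent $\eta\sim\mathcal N(0,I)$, define
$$\Phi(M)=\mathbf E\max_{x\in\mathcal A}\big\{\langle x,\sigma M^{-1/2}\eta\rangle-\Delta(x)\big\}.$$
For $M\succeq I$ we have $0\le\Phi(M)\le\sigma\sqrt d$. The mean of a convex function of a centered Gaussian increases with the covariance, by Jensen's inequality. Hence $\Phi$ is nonincreasing in the order $\preceq$.

**Lemma 1.** *Let $h_t=1/\big(3(\sqrt{m_t\iota}+\iota)\big)$ and $H_t=\Phi(M_t)+\frac18(r_t-1/T)_+$. In every accurate round,*
$$(1+h_t)\big(\Phi(M_t)-\Phi(\overline M_t)\big)\ge h_t\big(H_t-\sqrt d\,V_t\big).$$

We first derive the regret bound from this lemma.

*Proof of Theorem 4(a).* Call an accurate round *bad* if $H_t>2\sqrt d\,V_t$, and *good* otherwise. In a bad round,
$$H_t-\sqrt d\,V_t\ge\max\{\Phi(M_t)/2,\ \sqrt d\,V_t\}\ge\tfrac13\big(\Phi(M_t)+\sqrt d\,\omega\big).$$
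Since $h_t\le1/3$, Lemma 1 gives
$$\Phi(\overline M_t)+\sqrt d\,\omega\le(1-h_t/4)\big(\Phi(M_t)+\sqrt d\,\omega\big).$$

Suppose a chain has $n$ bad rounds. By (1), the quantity $\Phi+\sqrt d\,\omega$ is nonincreasing along the chain. It stays between $\sqrt d\,\omega$ and $(1+\sqrt T)\sqrt d\,\omega$. So the sum of $h_t$ over these rounds is at most $4\ln(1+\sqrt T)\le2\iota$. By Cauchy–Schwarz and (1),
$$n^2\le\Big(\sum h_t\Big)\Big(\sum h_t^{-1}\Big)\le6\iota\big(\sqrt{n\Gamma\iota}+n\iota\big).$$
It follows that $n\le\max\{12^{2/3}\iota\Gamma^{1/3},\,12\iota^2\}\le N$. Thus there are at most $ND$ bad rounds, whatever the value of $p$.

In a good round,
$$r_t\le16\sqrt d\,V_t+1/T\qquad\text{and}\qquad\Phi(M_t)\le2\sqrt d\,V_t. \tag{3}$$
By Cauchy–Schwarz and (2), Gaussian pulls in good rounds cost at most
$$p\,\mathbf E\sum_t\big(16\sqrt d\,V_t+1/T\big)\le66\sigma\sqrt{p\,d\,\Gamma T/q}+1. \tag{4}$$
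Take $p=1$ and add the bad and inaccurate rounds. ∎

The proof of Lemma 1 needs a comparison of nearby Gaussians.

**Lemma 2.** *Let $\|v\|\le1/(4\sqrt\iota)$, let $0\preceq B\preceq I$ with $\operatorname{tr}B\le m$, and let $h=1/\big(3(\sqrt{m\iota}+\iota)\big)$. Any two laws $P,Q$ among $\mathcal N(v,I)$, $\mathcal N(0,I)$ and $\mathcal N(0,(I+hB)^{-2})$ satisfy*
$$\mathbf E_P\,\phi\le8\,\mathbf E_Q\,\phi+1/T\qquad\text{for all measurable }\phi:\mathbb R^d\to[0,1].$$

*Proof.* We show that neighbours in the list satisfy $P(\ln\frac{dP}{dQ}>1)\le e^{-\iota}$, in both orders. This gives $\mathbf E_P\phi\le e\,\mathbf E_Q\phi+1/(4T)$, and applying it at most twice proves the lemma.

For the first pair, the log-ratio has law $\mathcal N(\|v\|^2/2,\|v\|^2)$ under $P$, and $\|v\|^2/2+\|v\|\sqrt{2\iota}<1$.

For the second pair we use Lemma 1 of Laurent and Massart [2000]. For $c_i\ge0$ and independent standard normal $g_i$, it states that each of the events
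$$\sum c_i(g_i^2-1)>2\|c\|_2\sqrt\iota+2\|c\|_\infty\iota,\qquad \sum c_i(g_i^2-1)<-2\|c\|_2\sqrt\iota$$
has probability at most $e^{-\iota}$. Let $a_i$ be the eigenvalues of $hB$. Then $a_i\le h\le1/3$ and $\sum a_i^2\le h^2m\le1/9$.

Under $\mathcal N(0,I)$, the log-ratio is $\sum[c_ig_i^2-\ln(1+a_i)]$ with $c_i=a_i+a_i^2/2$. Here $c_i\le\frac54a_i$ and $c_i-\ln(1+a_i)\le a_i^2$. Outside the first event, the log-ratio is at most $\frac56+\frac19<1$.

Under the third law, the reverse log-ratio is $\sum[\ln(1+a_i)-c_ig_i^2]$ with $c_i=\frac12(1-(1+a_i)^{-2})$. Here $c_i\le a_i$ and $\ln(1+a_i)-c_i\le\frac32a_i^2$. Outside the second event, it is at most $\frac23+\frac16<1$. ∎

*Proof of Lemma 1.* Condition on the past and drop the index $t$. Let
$$B=I-M^{1/2}\overline M^{-1}M^{1/2},\qquad u_x=\sigma M^{-1/2}x,\qquad w_x=\sigma\|x\|_{\overline M^{-1}}.$$
The eigenvalues $b_i$ of $B$ lie in $[0,1)$, and $\sum b_i\le-\sum\ln(1-b_i)=m$. Also,
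$$\|(I-B)u_x\|\le\|(I-B)^{1/2}u_x\|=w_x\le\|u_x\|\le\sigma. \tag{5}$$

For $z\in\mathbb R^d$, let $\varphi(z)=\max_{x\in\mathcal A}\{\langle u_x,z\rangle-\Delta(x)\}$, with maximizer $x(z)$. Then $\Phi(M)=\mathbf E\varphi(\eta)$. Moreover $X^{\rm TS}=x(v+\eta)$ with $v=M^{1/2}(\widehat\theta-\theta^\star)/\sigma$, and accuracy gives $\|v\|\le1/(4\sqrt\iota)$.

We shrink the perturbation slightly in the directions that the pending pulls explore. Put $y=(I+hB)^{-1}\eta$. For $h\le1/2$ we have $(1-b)(1+hb)^2\le e^{-b+2hb}\le1$. So the covariance of $\sigma M^{-1/2}y$ lies between $\sigma^2\overline M^{-1}$ and $\sigma^2M^{-1}$. In particular, $\mathbf E\varphi(y)\ge\Phi(\overline M)$.

Write $X'=x(y)$. We have $\eta=(1+h)y-h(I-B)y$ and $\langle u_{X'},y\rangle=\varphi(y)+\Delta(X')$. Therefore
$$\varphi(\eta)\ge\langle u_{X'},\eta\rangle-\Delta(X')=(1+h)\varphi(y)+h\Delta(X')-h\langle(I-B)u_{X'},y\rangle .$$
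Take expectations, and use (5), Cauchy–Schwarz and $\mathbf E\|y\|^2\le d$:
$$\Phi(M)\ge(1+h)\Phi(\overline M)+h\,\mathbf E\Delta(X')-h\sqrt{d\,\mathbf Ew_{X'}^2}.$$
Lemma 2, applied for each $\mathcal A$, gives $\mathbf E\Delta(X')\ge\frac18(r-1/T)_+$ and $\mathbf Ew_{X'}^2\le V^2$. Adding $h\Phi(M)$ to both sides and rearranging completes the proof. ∎

### B.3 Rounds with a shared multiplier

*Proof of the upper bounds in Theorems 3 and 6.* Fix an accurate round and write $\|\cdot\|_t$ for $\|\cdot\|_{M_t^{-1}}$. Let $x$ be the arm selected by a multiplier $z\in[0,3\beta]$, and let $x'=X_t^{\rm U}$. We bound $\Delta(x)$ in two ways.

First, comparing the optimality conditions of $x$ and $x'$ gives $\|x\|_t\le\|x'\|_t$ and $\langle x,\widehat\theta_t\rangle\ge\langle x',\widehat\theta_t\rangle$. By optimism, $\langle x^\star,\theta^\star\rangle\le\langle x',\widehat\theta_t\rangle+3\beta\|x'\|_t$. Hence $\Delta(x)\le4\beta\|x'\|_t$.

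Call the round *stale* if $m_t>1$. By (1), at most $\Gamma D$ rounds are stale. In every other round, $\overline M_t\preceq eM_t$. By (2), with $p\le1/2$, shared-multiplier pulls in those other rounds cost at most
$$4\beta\sqrt{eT\cdot4\Gamma/(\varepsilon q)}\le14\beta\sqrt{\Gamma T/(\varepsilon q)}. \tag{6}$$
This proves Theorem 3.

Second, comparing the indices of $x$ and $x^\star$ gives
$$\Delta(x)\le z(\|x\|_t-\|x^\star\|_t)+\beta\|x-x^\star\|_t\le\sigma\|x-x^\star\|_t .$$
Keep only $x$ and $x^\star$ in the maximum that defines $\Phi$. For this arm set and a standard normal $g$, the expectation over $\eta$ is at least
$$\mathbf E\big(\sigma\|x-x^\star\|_t\,g-\Delta(x)\big)_+\ge\Delta(x)\,\mathbf E(g-1)_+\ge\Delta(x)/13 .$$
Averaging over $\mathcal A_t$ and $Z_t$, the expected gap is at most $13\Phi(M_t)$. By (3), this is at most $26\sqrt d\,V_t$ in a good round.

By Cauchy–Schwarz and (2), shared-multiplier pulls in good stale rounds therefore cost at most
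$$26\sqrt d\,\sqrt{\Gamma D\cdot17\sigma^2\Gamma/(pq)}\le108\,\sigma\Gamma\sqrt{dD/(pq)}.$$
They also cost at most $\Gamma D$. Adding (4), (6), and the bad and inaccurate rounds, with $p=1/d$, proves Theorem 6. ∎

## C Regret Bound for Finite Arm Sets

We prove Theorem 4(b), keeping the notation from the proof of Lemma 1. The step size is now
$$h=\frac1{4000\,\kappa^3},$$
which does not depend on $m_t$, and again $y=(I+hB)^{-1}\eta$. Let $f=\max\{\varphi,0\}$, and use the potential $F(M)=\mathbf Ef(\eta)^2$. Since $f^2$ is convex, $F$ is nonincreasing and
$$F(\overline M)\le\mathbf Ef(y)^2\le F(M). \tag{7}$$

We use the following maximal inequality. Let $z$ be a centered Gaussian with covariance at most $I$, and let $(v_x)_{x\in\mathcal A}$ be vectors of norm at most $c\sigma$. Then there is a random variable $\xi\ge0$ such that
$$\langle v_x,z\rangle\le\sqrt\kappa\,\|v_x\|+\xi\ \text{ for all }x,\qquad\mathbf E\xi^2\le c^2\omega^2. \tag{8}$$
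Indeed, take $\xi=\max_x(\langle v_x,z\rangle-\sqrt\kappa\|v_x\|)_+$ and use $\mathbf E(g-\sqrt\kappa)_+^2\le e^{-\kappa/2}=1/(KT)$.

**Lemma 3.** *In every accurate round:*

*(i) $r_t\le32\kappa\sqrt{F(M_t)}+32\sqrt\kappa\,\omega+1/T$.*

*(ii) If $V_t^2<hF(M_t)$, then $F(\overline M_t)\le(1-h/2)F(M_t)$.*

*Proof of Theorem 4(b).* By (8), $F(I)\le4\kappa\sigma^2\le\sigma^2/h$. A round covered by (ii) has $F(M_t)>\sigma^2/(hT)$. By (1), each chain therefore contains at most $1+2h^{-1}\ln T=O(\kappa^4)$ such rounds.

In every other accurate round, $F(M_t)\le V_t^2/h$, so (i) gives $r_t\le O(\kappa^{5/2}V_t)+1/T$. Summing with Cauchy–Schwarz and (2) completes the proof. ∎

Lemma 3 rests on two facts about Gaussians and convexity. The first says that shrinking the covariance cannot take much mass from a convex set, in any dimension.

**Lemma 4.** *For every convex $S\subseteq\mathbb R^d$,*
$$\mathbf P(\eta\in S)\le\mathbf P(y\in S)^{1-3h}\le e^{3h\kappa}\big(\mathbf P(y\in S)+e^{-\kappa}\big).$$

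*Proof.* Assume $S$ has positive volume. Let $\Sigma$ be the covariance of $y$, so that $0\preceq I-\Sigma\preceq3h\Sigma$. Convolutions of log-concave functions are log-concave [Prékopa, 1973], so $G(a)=\mathbf P(y+a\in S)$ is log-concave. Put $\gamma=\nabla\ln G(0)=\Sigma^{-1}\mathbf E[y\mid y\in S]$.

By the Gaussian shift formula and Jensen's inequality,
$$1\ge G(a)\ge G(0)\exp\big(\langle\gamma,a\rangle-\tfrac12a^{\mathsf T}\Sigma^{-1}a\big).$$
Taking $a=\Sigma\gamma$ gives $\exp(\frac12\gamma^{\mathsf T}\Sigma\gamma)\le1/G(0)$.

Log-concavity gives $G(a)\le G(0)e^{\langle\gamma,a\rangle}$. Averaging this over $a\sim\mathcal N(0,I-\Sigma)$ yields
$$\mathbf P(\eta\in S)\le G(0)\exp\big(\tfrac{3h}2\gamma^{\mathsf T}\Sigma\gamma\big)\le G(0)^{1-3h}.$$
The second inequality of the lemma follows by considering whether $G(0)\ge e^{-\kappa}$. ∎

The second fact is a reverse Poincaré inequality of Caccioppoli type.

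**Lemma 5.** *Let $\phi\ge0$ be a maximum of finitely many affine functions, at most $K$ of them nonconstant, with gradients of norm at most $c\sigma$. It may depend on $\mathcal A$. If $z\sim\mathcal N(0,\Sigma)$ with $\frac12I\preceq\Sigma\preceq I$, then*
$$\big(\mathbf E\|\nabla\phi(z)\|^2\big)^{1/2}\le2\big(\kappa\,\mathbf E\phi(z)^2\big)^{1/2}+c\,\omega .$$

*Proof.* Write $a^2=\mathbf E\|\nabla\phi\|^2$ and $b^2=\mathbf E\phi^2$. For smooth, convex and nonnegative $\phi$, we have $\nabla^2(\phi^2/2)\succeq\nabla\phi\nabla\phi^{\mathsf T}$. Gaussian integration by parts then gives $\mathbf E[\phi\langle\nabla\phi,z\rangle]\ge a^2/2$. This inequality extends to our Lipschitz $\phi$ by mollification.

By (8) and Cauchy–Schwarz, $a^2/2\le b(\sqrt\kappa\,a+c\omega)$. Since $\kappa\ge1$, this implies $a\le2\sqrt\kappa\,b+c\omega$. ∎

*Proof of Lemma 3.* Write $F=F(M)$.

**(i)** Let $\phi(z)=\varphi(z)-\langle u_{x^\star},z\rangle\ge0$. We have $\phi(\eta)\le f(\eta)+\langle u_{x^\star},-\eta\rangle_+$ and $f(\eta)\ge\langle u_{x^\star},\eta\rangle_+$. By the symmetry of $\eta$, it follows that $\mathbf E\phi(\eta)^2\le4F$.

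Almost surely, $\Delta(x(\eta))\le\langle\nabla\phi(\eta),\eta\rangle$. So (8) and Lemma 5, both with $c=2$, give
$$\mathbf E\Delta(x(\eta))\le\sqrt\kappa\,\big(4\sqrt{\kappa F}+2\omega\big)+2\omega\le4\kappa\sqrt F+4\sqrt\kappa\,\omega .$$
Now apply Lemma 2 to its first two laws.

**(ii)** Let $U=\{z:f(z)\le4\sqrt\kappa\,w_{x(z)}\}$. This is the region where the winning arm remains uncertain even after the pending rewards arrive. Lemma 2, applied to its first two laws, gives $\mathbf Ew_{x(\eta)}^2\le V^2$. Hence
$$\mathbf E[f(\eta)^2;\eta\notin U]\ge F-16\kappa V^2. \tag{9}$$

We transfer this bound from $\eta$ to $y$. For $s\ge0$, the set $\{f>s\}\setminus U$ is, up to a null set, a disjoint union of at most $K$ convex sets, one for each value of $x(z)$. Lemma 4 gives
$$\mathbf P(f(\eta)>s,\ \eta\notin U)\le e^{3h\kappa}\big(\mathbf P(f(y)>s,\ y\notin U)+Ke^{-\kappa}\big).$$
Integrate against $2s\,ds$ up to $s=\sigma\sqrt{2\kappa}$. Beyond that point, use $\mathbf P(f(\eta)>s)\le Ke^{-s^2/(2\sigma^2)}$. The error terms total $(2\kappa+2)\sigma^2Ke^{-\kappa}\le3\omega^2$, so
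$$\mathbf E[f(\eta)^2;\eta\notin U]\le e^{3h\kappa}\big(\mathbf E[f(y)^2;y\notin U]+3\omega^2\big).$$
Combining this with (7), (9) and $\omega^2\le V^2<hF$, we obtain
$$\mathbf E[f(y)^2;y\in U]\le3h\kappa F+16\kappa V^2+3\omega^2\le22h\kappa F. \tag{10}$$

Let $X'=x(y)$ and $J=\mathbf E\big[f(y)\langle(I-B)u_{X'},y\rangle\big]$. By (5), (7) and (8),
$$J\le\sqrt\kappa\,\mathbf E[f(y)w_{X'}]+\omega\sqrt F.$$
Outside $U$, we have $\sqrt\kappa\,w_{X'}\le f(y)/4$. Inside $U$, we use that $w_{X'}\le\|\nabla f(y)\|$ almost surely on $\{f(y)>0\}$. Lemma 5 gives $(\mathbf E\|\nabla f(y)\|^2)^{1/2}\le3\sqrt{\kappa F}$. By Cauchy–Schwarz and (10),
$$J\le\Big(\tfrac14+3\sqrt{22h\kappa^3}+\sqrt h\Big)F\le F/2 .$$

Finally, convexity gives $f(\eta)^2\ge f(y)^2+2f(y)\langle u_{X'},\eta-y\rangle$. Here $\eta-y=hy-h(I-B)y$, and $\langle u_{X'},y\rangle\ge f(y)$ whenever $f(y)>0$. Taking expectations and using (7),
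$$F\ge(1+2h)F(\overline M)-2hJ\ge(1+2h)F(\overline M)-hF.$$
Therefore $F(\overline M)\le\frac{1+h}{1+2h}F\le(1-h/2)F$. ∎
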